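# Instance-Optimal Combinatorial Pure Exploration with Bottleneck Rewards in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence Combinatorial Pure Exploration with the Bottleneck reward function (CPE-B). Du, Kuroki and Chen gave an algorithm with sample complexity $O(H_V\ln\delta^{-1})+\tilde O(H_E)$, where $H_V$ and $H_E$ are sums of inverse squared gaps. Their bound requires a unique optimum and is tight on a restricted family of instances.

We give an algorithm whose expected sample complexity is
$$(1+\varepsilon)\,T^*\ln\delta^{-1}+\tilde O\big(\varepsilon^{-2}(n+\min\{nT^*,\ kT^*+H_E\})\big)$$
for every $\delta$. Here $n$ is the number of base arms, $k$ is the largest size of a super arm, and $T^*$ is the exact information-theoretic constant of the instance. We always have $T^*\le 4H_V$, and the ratio $H_V/T^*$ is unbounded. The algorithm allows tied optima. For fixed $\varepsilon$, it also retains the earlier bound, and it runs in polynomial time on paths, matchings and spanning trees. We prove that the leading term is optimal on every Gaussian instance, and that the terms $kT^*$ and $H_E$ are both necessary in the worst case.

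## 1 Introduction

In pure exploration, a learner samples the arms of a multi-armed bandit in order to answer a question about their means. Combinatorial Pure Exploration (CPE) [3] asks for the best subset of base arms, called a super arm, in a given family. In CPE-B [6], the value of a super arm is its smallest mean. A typical application is finding the route of largest bandwidth from noisy link measurements.

The main result of Du, Kuroki and Chen [6] has leading term $H_V\ln\delta^{-1}$. The sum $H_V$ charges every arm of the optimal super arm and every arm whose mean is below the optimal value. Two path instances show that this can be far too much.

* An edge of mean $0$ joins $s$ to $t$. Every other route uses one common edge and then one of $n-2$ parallel edges, all of mean $-1$. Here $H_V=n$, but two edges settle the problem.
* An edge of mean $0$ is followed by two parallel edges of means $1$ and $-\Delta$. Here $H_V\ge\Delta^{-2}$. Yet comparing the first two edges proves that they form an optimal path, whatever $\Delta$ is.

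Uniqueness of the optimum is also restrictive, because super arms that share their bottleneck arm are tied even when all means differ.

**Challenges.** The cheapest proof of optimality solves a covering program whose coefficients are unknown. (i) We must learn enough about this program to solve it without estimating all $n$ means accurately. (ii) Under ties there may be exponentially many correct answers, each with its own program, and we must find a nearly cheapest one efficiently.

**Contributions.** (i) Our algorithm $\mathtt{BCertify}$ attains the optimal leading term, including its constant up to $1+\varepsilon$, on every Gaussian instance (Theorems 1 and 2). (ii) It explores along the dual solution of the covering program. When the optimum is unique, this gives the lower-order term $kT^*+H_E$, in addition to the term $nT^*$ of uniform exploration. (iii) We prove an exact decomposition of $T^*$ under ties, which yields a polynomial-time approximation scheme. (iv) We show that the lower-order terms are necessary (Theorem 3), and that the oracles used in [6] cannot give our result efficiently (Theorem 4). Proofs are in the Appendix.

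### 1.1 Related Work

Max-min identification has been studied for game trees [9, 10, 13] and for explicitly listed groups [16]. Our covering program is of the same type as the proof-set lower bound of Huang et al. [10].

For general pure exploration, Track-and-Stop [8] and its multiple-answer version [4] attain $T^*\ln\delta^{-1}$ as $\delta\to0$, so asymptotic optimality alone is not new. The multiple-answer version optimizes over all answers. Finite-confidence analyses appear in [5], for single-answer problems with a best-response oracle, and in [14], whose bound for Track-and-Stop contains an additive $n^4$.

Exploring first and verifying afterwards goes back to [11, 2]. The closest general result is by Tuynman and Degenne [15]. For single-answer problems satisfying a regularity condition, they obtain order $T^*\ln\delta^{-1}+nT^*\ln(nT^*)$. They remark that the leading constant can be brought close to one, and they attribute the factor $n$ to uniform exploration. Our doubling epochs, our planning against a confidence box and Lemma 1(iii) have counterparts in their work. The new elements here are the term $kT^*+H_E$, the efficient treatment of ties, and the lower bounds of Theorems 3 and 4.

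We also borrow the sampling rule of $\mathtt{BLUCB}$ [6] and the multiplicative-weights method of Garg and Könemann [7]. Our dual sampling is in the spirit of primal-dual covering algorithms [1], and its analysis sums inverse sample counts, as is usual for optimistic algorithms.

## 2 Problem Formulation

There are $n\ge2$ base arms. Arm $e$ has unknown mean $w_e$ and independent sub-Gaussian rewards, scaled to have parameter $1$. The decision class $\mathcal M\subseteq2^{[n]}$ is known, and $k=\max_{M\in\mathcal M}|M|$. We assume that no super arm is contained in all the others, since such a super arm is always optimal. For $v\in\mathbb R^n$, let
$$\mathtt{MinW}(M,v)=\min_{e\in M}v_e,\qquad \mathtt{OPT}(v)=\max_{M\in\mathcal M}\mathtt{MinW}(M,v),\qquad \mathtt{OPT}_{-a}(v)=\max_{M\not\ni a}\mathtt{MinW}(M,v),$$
with $\max\emptyset=-\infty$. We write $\mathtt{OPT}=\mathtt{OPT}(w)$ and $L=\ln\delta^{-1}$, and $T$ is the number of samples used.

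An algorithm is *$\delta$-correct* if, on every instance, it returns a sub-optimal super arm with probability at most $\delta$. Instances with ties are included.

When the optimum $M_*$ is unique, let $N=\{e:w_e<\mathtt{OPT}\}$. The gaps of [6] are
$$\Delta_e=\begin{cases}w_e-\max_{M\ne M_*}\mathtt{MinW}(M,w),&e\in M_*,\\ \max\{w_e,\mathtt{OPT}\}-\max_{M\ni e}\mathtt{MinW}(M,w),&e\notin M_*.\end{cases}$$
Put $H_V=\sum_{e\in M_*\cup N}\Delta_e^{-2}$ and $H_E=\sum_{e\in[n]}\Delta_e^{-2}$. Under ties we set both to $\infty$.

For computation we use a *min-sum oracle*, which returns a super arm of least total cost for costs in $[0,\infty]^n$. It runs in polynomial time for $s$-$t$ paths, maximum cardinality matchings and spanning trees. By a search over thresholds, it also maximizes $\mathtt{MinW}$ with any set of arms forbidden. Running time counts oracle calls and operations on reals. Our sample bounds hold for every decision class.

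## 3 Algorithm for the Fixed-Confidence Setting

In this section we define certificates and the constant $T^*$. We then present the algorithm and its guarantee.

### 3.1 Certificates of Optimality

A super arm is sub-optimal exactly when one of its arms is worse than every arm of some competitor. A certificate is an allocation of samples that refutes every such scenario.

**Definition 1 (Certificate).** Let $B=\prod_e[l_e,u_e]$ be a box. A *challenge* to an arm $a$ is a triple $c=(a,M',\theta)$ with $a\notin M'\in\mathcal M$ and $\theta\in\mathbb R$. Its *support* is $\{a\}\cup M'$. Its gap vector $g=g^B(c)$ is zero outside the support, and
$$g_a=(l_a-\theta)_+,\qquad g_e=(\theta-u_e)_+\quad(e\in M').$$
A vector $\tau\in[0,\infty)^n$ *certifies* a set $S$ in $B$ if $\|g^B(c)\|_\tau^2:=\sum_e\tau_eg_e^2\ge1$ for every challenge $c$ to an arm of $S$. Let $C(M;B)$ be the least value of $|\tau|=\sum_e\tau_e$ over certificates of $M$, or $\infty$ if there is none.

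We regard a vector as a one-point box, and define
$$C^*=\min_{M\in\mathcal M}C(M;w),\qquad T^*=2C^*.$$
For unit-variance Gaussian arms, this is the characteristic time of [4]. By Lemma 1(i), it is finite if the optimum is unique, and also if all means are distinct.

Moreover, $T^*\le4H_V$. Take $\tau_e=2\Delta_e^{-2}$ on $M_*\cup N$. For a challenge $(a,M',\theta)$ with $a\in M_*$, the worst arm $f$ of $M'$ lies in $N$ and satisfies $g_a+g_f\ge w_a-w_f\ge\max\{\Delta_a,\Delta_f\}$. Hence $\tau$ certifies $M_*$. Both examples in Section 1 have $T^*\le8$.

### 3.2 Algorithm $\mathtt{BCertify}$ with Instance-optimal Results

Let $\eta=\varepsilon/c_0$ for a sufficiently large absolute constant $c_0\ge10$. We use two offline subroutines, constructed in Appendix A.

* $\mathtt{SolveLP}(M,B)$ returns a certificate $\tau$ of $M$ in $B$ and a finitely supported distribution $q$ on challenges to arms of $M$, such that
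$$|\tau|\le(1+\eta)C(M;B),\qquad \max_e\mathbb E_{c\sim q}\,g_e^B(c)^2\le\frac{1+\eta}{C(M;B)}.\tag{1}$$
If $C(M;B)=\infty$, it returns only $q$, and we set $|\tau|=\infty$.
* $\mathtt{Candidates}(v)$ returns a list of super arms. If $\min_MC(M;v)<\infty$, some member of the list attains this minimum within a factor $1+\eta$.

> **Algorithm 1: $\mathtt{BCertify}$.** For epochs $i=1,2,\dots$:
> 1. Discard all earlier samples. Set $t_i=n2^i$, $\beta_i=6\ln t_i$ and $L_i=\ln(i(i+1)/\delta)$.
> 2. Run Algorithm 2 with $(t,\beta)=(t_i,\beta_i)$. It yields a box $B$, sample counts $n_e$, a super arm $M$ and a certificate $\tau$.
> 3. If it aborted, or if $2L_i|\tau|>t_i/\eta$, go to the next epoch.
> 4. *Verification.* Draw $n_e+\lceil2L_i\tau_e\rceil$ fresh samples of each arm $e$. If the vector of their averages lies in $B$, return $M$.

> **Algorithm 2: $\mathtt{BCertify\text{-}Explore}(t,\beta)$.** Play each arm once. Maintain counts $n_e$, empirical means $\hat w_e$ and radii $r_e=\sqrt{2\beta/n_e}$. Let $[l_e,u_e]$ be the intersection of all intervals $[\hat w_e-2r_e,\hat w_e+2r_e]$ seen so far, and let $B$ be their product. Abort if $B$ becomes empty.
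>
> **Stage 1.** Repeat at most $t$ times:
> * Put $l^+=l-r$ and $u^+=u+r$. Let $M_0$ maximize $\mathtt{MinW}(\cdot,l^+)$. Let $\tilde M$ maximize $\mathtt{MinW}(\cdot,u^+)$ among super arms that do not contain $M_0$.
> * If $\mathtt{MinW}(M_0,l^+)>\mathtt{MinW}(\tilde M,u^+)$, end the stage.
> * Otherwise, take the minimizers of $l^+$ in $M_0$ and in $\tilde M$, and play the one with the larger radius.
>
> **Stage 2.** Set $x=0\in\mathbb R^n$. Repeat $\lfloor t/(k+1)\rfloor$ times:
> * Obtain $q$ from $\mathtt{SolveLP}(M_0,B)$.
> * For each $e$, add $p_e=\Pr_{c\sim q}[e\text{ is in the support of }c]$ to $x_e$. Play $e$ if $\lfloor x_e\rfloor$ has increased.
>
> **Stage 3.** Play each arm $\lfloor t/n\rfloor$ times.
>
> **Output.** Run $\mathtt{SolveLP}(M,B)$ for each $M\in\{M_0\}\cup\mathtt{Candidates}(l)$, and keep the pair $(M,\tau)$ with the smallest $|\tau|$.

**Dual sampling.** The distribution $q$ shows why the current box has no cheaper certificate. If the true means have a much cheaper one, then the challenges drawn from $q$ must involve arms of that certificate whose intervals are still wide. One round of Stage 2 therefore makes progress on an unknown optimal certificate, at an amortized price of at most $k+1$ samples. This resolves challenge (i).

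**Decomposition under ties.** Let $K$ be the set of arms common to all optimal super arms. Lemma 3 shows that an arm outside $K$ interacts with the rest of an optimal certificate only through one increasing function of $\theta$. Once that function is fixed, the cost of an answer is additive over its arms. $\mathtt{Candidates}$ enumerates step approximations of the function and calls the min-sum oracle once for each. This resolves challenge (ii).

**Theorem 1 (Fixed-confidence Upper Bound).** *For all $\delta,\varepsilon\in(0,1)$ and every decision class, $\mathtt{BCertify}$ is $\delta$-correct. The following hold with absolute constants.*

*(a) If $T^*<\infty$ and $W=n+\min\{nT^*,\ kT^*+H_E\}$, then*
$$\mathbb E[T]\le(1+\varepsilon)\,T^*\ln\frac1\delta+O\Big(\frac W{\varepsilon^2}\ln^2\frac W\varepsilon\Big).$$

*(b) If the optimum is unique, then also*
$$\mathbb E[T]=O\Big(H_V\ln\frac1\delta+\frac{n+H_E}{\varepsilon}\ln\frac{n+H_E}{\varepsilon}\Big).$$

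**Comparison with the earlier bound.** Theorem 2 of [6] gives, for $\delta<0.01$ and a unique optimum,
$$O\big(H_V\ln(nH_V/\delta)+(H_E-H_V)\ln(n(H_E-H_V))\big).$$
The analysis there takes $H_E\ge n$. Under that convention and for constant $\varepsilon$, part (b) is never larger than this bound by more than a constant factor. Part (a) improves the leading term by factors $\Omega(n)$ and $\Omega(\Delta^{-2})$ on the two examples of Section 1.

**Time complexity.** By Lemmas 2 and 4, the amortized time per sample is $(2/\varepsilon)^{O(1/\varepsilon)}\mathrm{poly}(n)$. Choosing $\varepsilon=(\ln L)^{-1/2}$ gives $\limsup_{\delta\to0}\mathbb E[T]/L\le T^*$ with time $\mathrm{poly}(n,L)$ per sample. If $\mathtt{Candidates}$ is omitted, the time is $\mathrm{poly}(n,1/\varepsilon)$ per sample, and the same proof gives Theorem 1 with $W=n+kT^*+H_E$.

## 4 Lower Bounds for the Fixed-Confidence Setting

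All rewards in this section are Gaussian with unit variance. For a unique optimum, the standard argument [8] gives $\mathbb E[T]\ge T^*\ln(1/(2.4\delta))$. For ties, we make the asymptotic argument of Degenne and Koolen [4] quantitative.

**Theorem 2 (Instance-wise Lower Bound).** *Consider any instance with $T^*<\infty$ and $m$ optimal super arms. For all $\delta,\varepsilon\in(0,1)$, every $\delta$-correct algorithm has*
$$\mathbb E[T]\ge(1-\delta-\varepsilon)\,T^*\Big(\sqrt L-\sqrt{\ln(2m/\varepsilon)}\Big)_+^2.$$

Since $m\le(n+1)^k$, this implies $\mathbb E[T]\ge(1-2\varepsilon)T^*L-\tilde O(kT^*/\varepsilon)$, matching the leading term of Theorem 1(a). The proof uses correctness on instances with ties, so it does not cover algorithms that exploit a promise of uniqueness. The next two theorems hold even under that promise.

**Theorem 3 (Necessity of the Lower-order Terms).** *Let $\delta\le0.1$. For each choice of parameters below, there is a class of $s$-$t$ paths on which every $\delta$-correct algorithm has an instance with a unique optimum and the stated properties.*

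*(i) For integers $m\ge k\ge2$ and $A\in[1,m]$: $n=m+k$, $T^*=\Theta(A)$, $H_V=\Theta(m)$, $H_E=\Theta(m)$, and*
$$\mathbb E[T]=\Omega(\min\{kT^*,\ H_VL\}).$$

*(ii) For $n\ge5$ and $A>0$: $k=2$, $T^*=\Theta(A)$, $H_E=\Theta(nT^*)$, and $\mathbb E[T]=\Omega(H_E)$.*

For $A\ge m/k$, part (i) and the bound $\Omega(T^*L)$ show that the minimum of Theorem 1(a) and (b) is tight up to logarithms on this family, at every $\delta\le0.1$. Taking $m=k$ and $A=L=\sqrt k$ shows that no algorithm achieves $O(T^*L)+\tilde O(H_E)$.

Finally, we explain the choice of oracle. The oracles of [6] take a set of allowed arms. Within that set, they return either a super arm maximizing $\mathtt{MinW}(\cdot,v)$ or a super arm containing a prescribed arm.

**Theorem 4 (Bottleneck Oracles Do Not Suffice).** *Let $n=2k+1$ and $\delta\le0.1$. Suppose that an algorithm accesses $\mathcal M$ only through at most $\kappa\ge1$ calls to these two oracles, and is $\delta$-correct for every class and all valid oracles. If $s=\lceil\log_2(10\kappa)\rceil<k$, then $\mathbb E[T]\ge kL/(3s)$ on an instance with $T^*\le12$.*

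Thus $\mathrm{poly}(n)$ calls to those oracles force a loss of $\Omega(n/\log n)$ in the leading term.

## 5 Conclusion and Future Work

We have shown that CPE-B can be solved in polynomial time with the optimal leading constant, with or without ties, and with lower-order terms that are tight in the worst case up to logarithms. Two questions remain under ties. One is whether $T^*$ has a fully polynomial approximation scheme. The other is whether a gap-dependent term can replace $nT^*$ while keeping polynomial dependence on $1/\varepsilon$.

# Appendix

## A Certificates and Offline Subroutines

### A.1 Basic Properties

**Lemma 1.** *Fix a super arm $M$ and a box $B$. Let $D_a=l_a-\mathtt{OPT}_{-a}(u)$ and $D=\min_{a\in M}D_a$.*

*(i) $C(M;B)<\infty$ if and only if $D>0$. In that case $D^{-2}\le C(M;B)\le2nD^{-2}$.*

*(ii) A certificate in $B$ is a certificate in every sub-box of $B$.*

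*(iii) If the endpoints of $B$ and $B'$ differ by at most $\rho$, then $C(M;B')^{-1/2}\ge C(M;B)^{-1/2}-\rho$.*

*(iv) If $\tau$ certifies $M$ in $B$ and $M$ is sub-optimal under $v$, then $\sum_e\tau_e\,\mathrm{dist}(v_e,[l_e,u_e])^2\ge1$.*

*Proof.* (i) Some super arm does not contain $M$, so $D<\infty$. Choose $a\in M$ with $D_a=D$, put $\theta=\mathtt{OPT}_{-a}(u)$, and let $M'$ attain this maximum. This challenge has $g_a=D_+$, and its other coordinates vanish. This proves necessity and the lower bound. Conversely, every challenge $(a,M',\theta)$ has an arm $e\in M'$ with $u_e\le l_a-D_a$. If $D_a>0$, then $g_a+g_e\ge D_a$, so
$$\textstyle\sum_eg_e^2\ge D_a^2/2.\tag{2}$$
Thus $\tau\equiv2D^{-2}$ is a certificate when $D>0$.

(ii) Shrinking the box can only increase gap vectors.

(iii) Let $\tau$ be optimal in $B$. By the triangle inequality, $\|g^{B'}(c)\|_\tau\ge1-\rho|\tau|^{1/2}$ for every relevant challenge $c$. If this bound is positive, rescale $\tau$. Otherwise the claim is trivial, as it is when $C(M;B)=\infty$.

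(iv) Take $\theta=\mathtt{OPT}(v)$, a super arm $M'$ optimal under $v$, and an arm $a\in M$ with $v_a<\theta$. Then $(a,M',\theta)$ is a challenge, and $g_e\le\mathrm{dist}(v_e,[l_e,u_e])$ for all $e$. ∎

### A.2 Implementation of $\mathtt{SolveLP}$

**Lemma 2.** *For every $\eta\in(0,0.1]$, guarantee (1) can be achieved in time $\mathrm{poly}(n,1/\eta)$.*

*Proof.* If $D\le0$, let $q$ be the point mass on the challenge with $g=0$ from Lemma 1(i). Otherwise put $\gamma=\eta/4$ and $Y=n^{1/\gamma}$.

*Finding a nearly cheapest challenge.* Given $y\in[1,Y]^n$, we minimize $\|g^B(c)\|_y^2$ within a factor $1+\gamma$. Fix $a\in M$ with $D_a<\infty$, and write $\theta=l_a-x$. We may restrict to $x\in[0,D_a]$, since values outside this range are no better than its endpoints.

Use the grid $x_j^2=D_a^2(1+\gamma/2)^{-j}$ for $j=0,1,\dots$, stopping once $x_j^2\le\gamma D_a^2/(4Y)$. Rounding $x$ up to the grid does not increase the terms of $M'$. It increases $y_ax^2$ by at most $\gamma y_ax^2/2+\gamma D_a^2/4$, which is at most $\gamma\|g\|_y^2$ by (2). For each of the polynomially many grid points, one oracle call finds the best $M'$.

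*Multiplicative weights* [7]. Start with $y\equiv1$. At step $s$, find a challenge $c_s$ as above for the current vector $y^s$. Put $z^s_e=g_e^B(c_s)^2$ and $\alpha_s=1/\max_ez^s_e$, and multiply each $y_e$ by $1+\gamma\alpha_sz_e^s$. Stop when
$$\Gamma:=\max_e\sum_s\alpha_sz^s_e\ge\gamma^{-2}\ln n.$$
Until then $y\le Y$. Each step raises one of these $n$ sums by $1$, so there are $O(n\gamma^{-2}\ln n)$ steps.

Let $\nu=\max_s\langle y^s,z^s\rangle/|y^s|$ and $\alpha=\sum_s\alpha_s$. The final vector satisfies $(1+\gamma)^\Gamma\le|y|\le ne^{\gamma\nu\alpha}$. Since $\ln n\le\gamma^2\Gamma$ and $\ln(1+\gamma)\ge\gamma-\gamma^2$, we get $(1-2\gamma)\Gamma\le\nu\alpha$.

Let $q$ give mass $\alpha_s/\alpha$ to $c_s$. Then $\omega:=\max_e\mathbb E_qg_e^2=\Gamma/\alpha$. For a step $s$ attaining $\nu$, the vector $\tau=(1+\gamma)y^s/\langle y^s,z^s\rangle$ is a certificate with $|\tau|=(1+\gamma)/\nu$. Hence
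$$|\tau|\,\omega\le\frac{1+\gamma}{1-2\gamma}\le1+\eta.$$
Averaging the constraints of an optimal certificate over $q$ gives $C(M;B)\,\omega\ge1$. Together with $C(M;B)\le|\tau|$, this proves (1). ∎

### A.3 Implementation of $\mathtt{Candidates}$

In this subsection, all certificates are taken at a fixed point $v$. Put $o=\mathtt{OPT}(v)$, and let $K=\{e:\mathtt{OPT}_{-e}(v)<o\}$ be the intersection of all optimal super arms. Define the nondecreasing functions of $\theta$
$$F_\sigma(M',\theta)=\sum_{e\in M'}\sigma_e(\theta-v_e)_+^2,\qquad G_\sigma(\theta)=\sum_{e\in K}\sigma_e(\theta-v_e)_+^2.$$

**Lemma 3 (Decomposition).**

*(i) If $\sigma$ certifies $K$ and $\sigma_a(v_a-\theta)_+^2+G_\sigma(\theta)\ge1$ for all $\theta$, then $\sigma$ certifies $\{a\}$.*

*(ii) Suppose that $\tau$ certifies a super arm $M$. Then $K$ contains an arm $b$ with $v_b=o$. Moreover, some certificate $\sigma$ of $K$ satisfies $|\sigma|+\sum_{a\in M\setminus K}\tau_a=|\tau|$ and*
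$$\tau_a(v_a-\theta)_+^2+G_\sigma(\theta)\ge1\qquad(a\in M\setminus K,\ \theta\in\mathbb R).\tag{3}$$

*Proof.* Suppose that $\sigma$ satisfies the constraints of all challenges to $K$ at a given level $\theta$. Then, for every super arm $M'$,
$$F_\sigma(M',\theta)\ge\min\{1,G_\sigma(\theta)\}.\tag{4}$$
Indeed, if $M'$ omits some $e\in K$ with $v_e<\theta$, the challenge $(e,M',\theta)$ gives $F_\sigma\ge1$. Otherwise $F_\sigma\ge G_\sigma$. Part (i) follows.

For (ii), let $b$ be a worst arm of $M$. Lemma 1(i) gives $\mathtt{OPT}_{-b}(v)<v_b$. Every super arm containing $b$ has value at most $v_b$. Thus $v_b=o$, $b\in K$, and $M$ is optimal.

Let $Z=\{e\notin K:v_e\ge o\}$, which contains $M\setminus K$. Obtain $\sigma$ from $\tau$ by deleting the mass on $M\setminus K$ and moving the mass on $Z\setminus M$ to $b$. This gives the stated identity for $|\sigma|$. Let $z=\min_{a\in M\setminus K}v_a$, with $z=\infty$ if $M=K$. We claim that for every $M'$,
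$$F_\sigma(M',\theta)\ge\min\{1,F_\tau(M',\theta)\}\qquad(\theta\le z).\tag{5}$$
There are three cases.

* If $\theta\le o$, arms of $Z$ contribute to neither side, and $\sigma\ge\tau$ outside $Z$.
* If $\theta>o$ and $b\in M'$, the deleted mass contributed nothing. The moved mass contributes at least as much at $b$ as it did before.
* If $\theta>o$ and $b\notin M'$, then $F_\sigma(M',\theta)\ge F_\sigma(M',o)=F_\tau(M',o)\ge1$, by the challenge $(b,M',o)$.

By (5), $\sigma$ satisfies all challenges to $K$ at levels $\theta\le z$. If $M=K$, we are done.

Otherwise, for $a\in M\setminus K$, choose an optimal $M'$ that avoids $a$. Since $K\subseteq M'\subseteq K\cup Z$, we have $F_\sigma(M',\cdot)=G_\sigma$. The challenge $(a,M',\theta)$ and (5) then give (3) for $\theta\le z$. Taking $v_a=\theta=z$ gives $G_\sigma(z)\ge1$, so (3) also holds for $\theta>z$. Finally, (4) at level $z$ gives $F_\sigma(M',z)\ge1$ for every super arm $M'$. Hence $\sigma$ also satisfies all challenges at levels above $z$. ∎

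**Lemma 4.** *$\mathtt{Candidates}(v)$ can be implemented in time $\eta^{-O(1/\eta)}\mathrm{poly}(n)$.*

*Proof.* Let $C=\min_MC(M;v)$. Compute $o$, $K$ and $\bar D=\max_M\min_{a\in M}(v_a-\mathtt{OPT}_{-a}(v))$ by bottleneck maximizations. If $\bar D\le0$, then $C=\infty$ and we return the empty list. Otherwise $\bar D^{-2}\le C\le2n\bar D^{-2}$ by Lemma 1(i). So one of $O(\log n)$ doubling guesses $U$ satisfies $C\le U\le2C$.

Put $J=\lceil5/\eta\rceil$. For each guess, let $h=1/(J\sqrt U)$ and $\Theta=\{o+ih:1\le i\le J^2\}$. For each sequence $\theta_1\le\dots\le\theta_{J-3}$ in $\Theta$, define
$$\psi(x)=\max_{1\le j\le J-3}\frac{1-(j+2)/J}{(x-\theta_j)_+^2}\in(0,\infty].$$
Add to the list a super arm $\hat M$ minimizing $\sum_{a\in\hat M\setminus K}\psi(v_a)$. This takes $O(J^{2J}\log n)$ oracle calls in total.

For the analysis, take a correct guess $U$ and an optimal pair $(M,\tau)$. Take $\sigma$ and $b$ from Lemma 3(ii), and add $U/J^2$ to $\sigma_b$. Then $G_\sigma(o)=0$ and $G_\sigma(\max\Theta)\ge1$. Let $\theta_j$ be the first grid point with $G_\sigma(\theta_j)\ge j/J$, so that $G_\sigma(\theta_j-h)<j/J$.

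For $a\in M\setminus K$, apply (3) at $\theta_j-h$ and use $\tau_a\le U$:
$$\sqrt{\tau_a}\,(v_a-\theta_j)_+\ge\sqrt{1-j/J}-1/J>0.$$
Squaring gives $\psi(v_a)\le\tau_a$. So the super arm $\hat M$ listed for this sequence satisfies
$$\sum_{a\in\hat M\setminus K}\psi(v_a)\le\sum_{a\in M\setminus K}\tau_a.$$

Next, for all $a\in\hat M\setminus K$ and all $\theta$,
$$\psi(v_a)(v_a-\theta)_+^2+G_\sigma(\theta)\ge1-3/J.$$
If $\theta\ge\theta_{J-3}$, the second term suffices. Otherwise take the least $j$ with $\theta<\theta_j$. The two terms are then at least $1-(j+2)/J$ and $(j-1)/J$.

Add $\psi(v_a)$ to $\sigma_a$ for each $a\in\hat M\setminus K$, and divide the resulting vector by $1-3/J$. By Lemma 3(i), it certifies $\hat M$. Its total mass is at most
$$\frac{1+2/J^2}{1-3/J}\,C\le(1+5/J)\,C\le(1+\eta)\,C.\qquad∎$$

## B Proof for Algorithm $\mathtt{BCertify}$

We first analyze one epoch, with parameters $t$ and $\beta=6\ln t$. Note that $t\ge2n\ge4$ and $\beta\ge8$. Each stage uses at most $t$ samples, so $\sum_en_e\le n+3t$.

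Let $\mathcal E$ be the event that, for every arm and every $j\le4t$, the average of its first $j$ exploration samples is within $\sqrt{2\beta/j}$ of its mean. Call the epoch *good* if $\mathcal E$ holds and verification, if performed, accepts.

**Lemma 5 (Concentration).** *An epoch is good with probability at least $1-t^{-2}$. On $\mathcal E$, throughout Algorithm 2,*
$$r_e\le w_e-l_e\le3r_e,\qquad r_e\le u_e-w_e\le3r_e.\tag{6}$$

*Proof.* The sub-Gaussian tail bound gives $\Pr[\neg\mathcal E]\le8nte^{-\beta}$. On $\mathcal E$, every interval in the intersection contains $[w_e-r_e,w_e+r_e]$, because radii decrease. The latest interval lies within $3r_e$ of $w_e$. This proves (6).

Verification uses at least $n_e$ fresh samples of arm $e$. By (6), it rejects with conditional probability at most $2ne^{-\beta}$. The total is at most $10nt\cdot t^{-6}\le t^{-2}$. ∎

**Lemma 6 (Stage 1).** *Assume that $\mathcal E$ holds, the optimum is unique and $t>288\beta H_E$. Then, from the end of Stage 1 onward, $M_0=M_*$ and $C(M_*;B)\le578H_V$.*

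*Proof.* The first step is the argument of [6] for $\mathtt{BLUCB}$. Consider an iteration that plays an arm $p$. Let $e_0$ and $\tilde e$ be the minimizers of $l^+$ in $M_0$ and $\tilde M$. The choice of $M_0$ and the failure of the test give
$$l^+_{\tilde e}\le l^+_{e_0}\le\mathtt{MinW}(\tilde M,u^+)\le u^+_{\tilde e}.$$
So $[l^+_{e_0},u^+_{e_0}]\cup[l^+_{\tilde e},u^+_{\tilde e}]$ is an interval. Its length is at most $12r_p$, because $u_e^+-l_e^+\le6r_e$.

This interval contains $w_p$, $\mathtt{MinW}(M_0,w)$ and $\mathtt{MinW}(\tilde M,w)$. It also contains $\mathtt{OPT}$, since every super arm either contains $e_0$ or has value at most $u^+_{\tilde e}$. One of $M_0,\tilde M$ is sub-optimal, and one of them contains $p$. Both cases in the definition of the gap therefore give $\Delta_p\le12r_p$.

Thus Stage 1 plays arm $e$ at most $288\beta\Delta_e^{-2}$ times, and the stage must end by passing its test. Then $M_0$ beats every super arm that does not contain it, and its supersets are no better. Hence $M_0=M_*$. One play shrinks a radius by a factor of at most $\sqrt2$. With $\bar r=\sqrt{2\beta}$, at the end of the stage we therefore have
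$$\min\{\bar r,\Delta_e/17\}\le r_e\le\bar r.$$

Fix a challenge $(a,M',\theta)$ with $a\in M_*$. We find $e\in M'\cap N$ such that
$$l_a-u_e\ge\max\{\Delta_a,\Delta_e\}/17.\tag{7}$$
Let $f\in N$ be a worst arm of $M'$, and put $d=w_a-w_f$. Then $d\ge\Delta_a$, and $d\ge\Delta_e$ for all $e\in M'\cap N$.

* If $d\ge12\bar r$, take $e=f$. By (6), $l_a-u_f\ge d/2$.
* If $d<12\bar r$, the passed test supplies $e\in M'$ with $u_e^+<\mathtt{MinW}(M_*,l^+)$. Then $e\in N$ and $l_a-u_e>r_a+r_e\ge(\Delta_a+\Delta_e)/17$.

Since $g_a+g_e\ge l_a-u_e$, (7) shows that $\tau_e=2\cdot17^2\Delta_e^{-2}$ on $M_*\cup N$ is a certificate. By Lemma 1(ii), it remains one as the box shrinks. ∎

**Lemma 7 (Stage 2).** *Assume that $\mathcal E$ holds and $C_0:=C(M_0;w)<\infty$. From the end of Stage 2 onward,*
$$\sqrt{(1+\eta)C_0/C(M_0;B)}\ \ge\ 1-6\beta\sqrt{kC_0/t}.$$

*Proof.* Let $\tau^*$ be an optimal certificate of $M_0$ at $w$. Consider round $s$, with box $B_s$, distribution $q$, and counts $n_e$ at its start. By (6), $g^w_e(c)\le g_e^{B_s}(c)+3r_e$ on the support of $c$. Minkowski's inequality and (1) give
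$$1\le\big(\mathbb E_q\|g^w(c)\|^2_{\tau^*}\big)^{1/2}\le\sqrt{\frac{(1+\eta)C_0}{C(M_0;B_s)}}+\sqrt{R_s},\qquad\text{where } R_s=18\beta\sum_e\tau_e^*\frac{p_e}{n_e}.$$

Let $x_e$ and $x_e'=x_e+p_e$ be the counter before and after the round. Then $n_e\ge1+\lfloor x_e\rfloor\ge(1+x'_e)/3$, so
$$\frac{p_e}{n_e}\le3\ln\frac{1+x'_e}{1+x_e}.$$
Over all rounds, this telescopes to at most $3\ln t=\beta/2$. Hence $\sum_sR_s\le9\beta^2C_0$. There are at least $t/(4k)$ rounds, so some round has $R_s\le36\beta^2kC_0/t$. Later boxes are contained in $B_s$, and Lemma 1(ii) finishes the proof. ∎

**Lemma 8 (Cost of the Certificate).** *Assume that $\mathcal E$ holds and $T^*<\infty$, and put $\zeta=6\beta\sqrt{W/t}$. The output of Algorithm 2 has $|\tau|\ge C^*$. If $\zeta\le1/2$, then*
$$|\tau|\le(1+\eta)^2(1+6\zeta)\,C^*.$$

*Proof.* The first claim follows from $w\in B$ and Lemma 1(ii). For the second, note that $(1-\zeta)^{-2}\le1+6\zeta$ on $[0,1/2]$. By (1), it suffices to find $M\in\{M_0\}\cup\mathtt{Candidates}(l)$ with
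$$C(M;B)\le(1+\eta)\,C^*/(1-\zeta)^2.$$

*Case $W=n+kT^*+H_E$.* The optimum is unique, and $t\ge144\beta^2W>288\beta H_E$. Lemma 6 gives $M_0=M_*$. By Lemma 1(iv), no other super arm has a certificate at $w$, so $C_0=C^*$. Now Lemma 7 applies.

*Case $W=n+nT^*$.* After Stage 3, $n_e\ge t/n$. By (6), all endpoints are within $\rho=\sqrt{18\beta n/t}$ of $w$. Put $\mu=(C^*)^{-1/2}$. Since $\beta\ge8$, we have $4\rho\le\zeta\mu$.

Lemma 1(iii) gives $\max_MC(M;l)^{-1/2}\ge\mu-\rho>0$. Take the best member $M$ of $\mathtt{Candidates}(l)$ and apply Lemma 1(iii) again:
$$C(M;B)^{-1/2}\ge\frac{\mu-\rho}{\sqrt{1+\eta}}-2\rho\ge\frac{\mu-4\rho}{\sqrt{1+\eta}}\ge\frac{(1-\zeta)\mu}{\sqrt{1+\eta}}.\qquad∎$$

We can now prove the main theorem.

*Proof of Theorem 1.*

**Correctness.** Condition on the exploration of epoch $i$, and suppose that verification is performed for a sub-optimal $M$. The verification averages are independent. By Lemma 1(iv), they all lie in their intervals with probability at most
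$$\prod_e\exp\big(-L_i\tau_e\,\mathrm{dist}(w_e,[l_e,u_e])^2\big)\le e^{-L_i}=\frac\delta{i(i+1)}.$$
These bounds sum to $\delta$.

**Accounting.** Epochs use separate samples, so we may regard all of them as defined whether or not they are reached. Let $Q_i=2L_i|\tau|$ if epoch $i$ performs verification, and $Q_i=0$ otherwise. Epoch $i$ uses at most $8t_i+Q_i$ samples, and $Q_i\le t_i/\eta$ always.

Suppose that $I$ and $Q$ are deterministic, that every good epoch $i\ge I$ performs verification, and that $Q_i\le Q$ in every good epoch $i\le I$. Then
$$\mathbb E[T]\le16t_I+Q+O(1/\eta).\tag{8}$$
Indeed, $\sum_{i\le I}8t_i\le16t_I$. At most one good epoch that is reached has $Q_i>0$, since such an epoch ends the run. Verification in bad epochs costs at most $\sum_it_i^{-2}\,t_i/\eta$ in expectation. Finally, an epoch $i>I$ is reached only if epoch $i-1$ is bad, so these epochs cost at most $\sum_it_{i-1}^{-2}\cdot9t_i/\eta$ in expectation.

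We will also use the elementary bound
$$X\ln^jx=O(x+X\ln^jX)\qquad(X,x\ge2,\ j\in\{1,2\}),\tag{9}$$
which follows by treating $x\le X^2$ and $x>X^2$ separately.

**Part (a).** Let $\bar t=c_1(\eta T^*L+W\ln^2W)$ for a large absolute constant $c_1$. Let $I$ be the first index with $t_I\ge\bar t$, so that $t_I\le2\bar t$. Note that $L_i\le L+\beta_i$ and $T^*\le W$.

For $i\ge I$ we have $\zeta_i\le1/2$. In a good epoch, Lemma 8 then gives $2L_i|\tau|\le5T^*(L+\beta_i)\le t_i/\eta$, so verification is performed.

Now let $i\le I$ be a good epoch that performs verification. If $\zeta_i>1/2$, then $Q_i\le t_i/\eta\le144\beta_i^2W/\eta$. Otherwise, Lemma 8 gives
$$T^*L_i\le Q_i\le(1+\eta)^2(1+6\zeta_i)\,T^*L_i.$$
In particular, $T^*L_i\le t_i/\eta$. Since $\zeta_i\le\eta+\zeta_i^2/\eta$,
$$\zeta_iT^*L_i\le\eta T^*L_i+36\beta_i^2W/\eta^2.$$
We may therefore take $Q=(1+O(\eta))T^*L+O(\beta_I^2W/\eta^2)$. By (9), the last term is $O\big(\bar t+\eta^{-2}W\ln^2(W/\eta)\big)$. Substituting in (8),
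$$\mathbb E[T]\le(1+O(\eta))\,T^*L+O\big(\eta^{-2}W\ln^2(W/\eta)\big).$$
A large enough $c_0$ gives (a).

**Part (b).** Put $W'=n+H_E$ and $\bar t=c_1(\eta H_VL+W'\ln W')$, and define $I$ as before. By Lemma 6 and (1), a good epoch with $t_i>288\beta_iH_E$ has $|\tau|\le640H_V$. Hence every good epoch $i\ge I$ performs verification. Every good epoch $i\le I$ has
$$Q_i\le\max\{288\beta_IH_E/\eta,\ 1280H_V(L+\beta_I)\}=O(H_VL+\beta_IW'/\eta).$$
Now (8) and (9) give (b). ∎

## C Proofs of the Lower Bounds

We may assume that $\mathbb E[T]<\infty$ on the instances for which a bound is claimed. When we consider the first $t$ plays, an algorithm that has already stopped continues with arbitrary plays.

We use Lemma 1 of [12]. If an event $E$ is determined by a bounded stopping time, and $n_e$ counts the plays of $e$ up to that time, then
$$\tfrac12\sum_e\mathbb E_w[n_e](w_e-\lambda_e)^2\ge\mathrm{kl}\big(\Pr\nolimits_w[E],\Pr\nolimits_\lambda[E]\big).\tag{10}$$
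The binary relative entropy satisfies $\mathrm{kl}(p,p')\ge2(p-p')^2$ and $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$.

*Proof of Theorem 2.* Put $y=\ln(2m/\varepsilon)$. We may assume $y<L$. Fix $T'\in(0,T^*)$, and let $s=(\sqrt L-\sqrt y)^2$ and $t=\lfloor sT'\rfloor$.

Fix an optimal $M$. For arbitrarily small $\eta$, Lemma 2 gives a distribution on challenges with $\mathbb E\,g_e^2\le2(1+\eta)/T^*$ for all $e$. Turn a challenge $(a,M',\theta)$ into a mean vector $\lambda$ by lowering $w_a$ by $g_a+\eta$ and raising $w_e$ by $g_e$ for each $e\in M'$. Under $\lambda$, the super arm $M'$ is strictly better than $M$. For small $\eta$, we thus obtain a finite mixture $q$ of such vectors with $\mathbb E_q(w_e-\lambda_e)^2\le2/T'$ for all $e$.

Let $e_j$ and $X_j$ be the arm and reward of play $j$. The log-likelihood ratio of $w$ to $\lambda$ over $t$ plays, averaged over $q$, is
$$\Lambda=\sum_{j\le t}\tfrac12\,\mathbb E_q(w_{e_j}-\lambda_{e_j})^2+\sum_{j\le t}\mathbb E_q[w_{e_j}-\lambda_{e_j}]\,(X_j-w_{e_j}).$$
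The first sum is at most $s$. Under $w$, the second has conditionally centered Gaussian increments, each of variance at most $2/T'$. Hence $\Lambda\le s+2\sqrt{sy}=L-y$ with probability at least $1-e^{-y}$.

Let $E_M$ be the event that the algorithm returns $M$ within $t$ plays. By Jensen's inequality,
$$\delta\ge\mathbb E_q\Pr\nolimits_\lambda[E_M]\ge\mathbb E_w[\mathbf 1_{E_M}e^{-\Lambda}]\ge\delta e^{y}\big(\Pr\nolimits_w[E_M]-e^{-y}\big).$$
So $\Pr_w[E_M]\le\varepsilon/m$. Summing over optimal $M$ gives $\Pr_w[T>t]\ge1-\delta-\varepsilon$. Since $t+1\ge sT'$, letting $T'\to T^*$ proves the theorem. ∎

*Proof of Theorem 3.* (i) Join $s$ to $t$ by an edge $a$. Add a second route consisting of edges $f_1,\dots,f_{k-1}$ in series, followed by parallel edges $h_1,\dots,h_m$. In instance $w^0$, each $h_i$ has mean $-1$ and all other edges have mean $0$. Instance $w^j$ lowers $f_j$ to $-A^{-1/2}$.

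In $w^j$, the unique optimum is $\{a\}$ and every gap equals $1$. So $H_V=m+2$ and $H_E=m+k$. Mass $2A$ on each of $a$ and $f_j$ is a certificate. Conversely, the challenges at level $0$ require $\tau_{f_j}/A+\tau_{h_i}\ge1$ for all $i$, and averaging over $i$ gives $|\tau|\ge A$. Thus $2A\le T^*\le8A$.

Let $t_0=\lfloor0.1\min\{kA,mL\}\rfloor$, and let $E$ be the event that $\{a\}$ is returned within $t_0$ plays. Under $w^0$, some $h_i$ receives at most $t_0/m$ of these plays in expectation. Raising $h_i$ to $0$ and lowering $a$ by an arbitrarily small amount makes another path the unique optimum. By (10),
$$\Pr\nolimits_{w^0}[E]\le0.05+(\ln2)/L\le0.36.$$
Also, some $f_j$ receives at most $t_0/(k-1)$ plays in expectation. For the pair $w^0,w^j$, the left side of (10) is then at most $0.1$. So $\Pr_{w^j}[E]\le0.36+\sqrt{0.05}\le0.6$. Hence $\Pr_{w^j}[T>t_0]\ge0.3$, and $\mathbb E_{w^j}[T]\ge0.03\min\{kA,mL\}$.

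(ii) Let an edge $b$ of mean $0$ be followed by $m=n-1$ parallel edges $h_1,\dots,h_m$. In $w^0$, all $h_i$ have mean $-A^{-1/2}$. Instance $w^j$ raises $h_j$ to $A^{-1/2}$. All its gaps lie in $[A^{-1/2},2A^{-1/2}]$, so $H_E=\Theta(nA)$. Mass $2A$ on each of $b$ and $h_j$ is a certificate. With Lemma 1(i), this gives $A/2\le T^*\le8A$.

Let $t_0=\lfloor mA/16\rfloor$, and let $E_j$ be the event that $\{b,h_j\}$ is returned within $t_0$ plays. These events are disjoint. By (10) and concavity of the square root,
$$\frac1m\sum_j\Pr\nolimits_{w^j}[E_j]\le\frac1m+\sqrt{\frac{t_0}{mA}}\le\frac12.$$
For some $j$, therefore, $\Pr_{w^j}[T>t_0]\ge0.4$ and $\mathbb E_{w^j}[T]\ge mA/40$. ∎

*Proof of Theorem 4.* Let the arms be $0,1,\dots,2k$. Let $\mathcal M_0$ consist of $\{0\}$ and all $k$-subsets of $[2k]$, and fix valid oracles for it. Put $w_0=0$ and $w_e=-1$ otherwise. The vector with $\tau_0=2$ and all other entries $2/k$ certifies $\{0\}$, so $T^*\le12$.

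Let $S$ be a uniformly random $s$-subset of $[2k]$. Each oracle call determines a set $X\subseteq[2k]$ with $|X|<k$, such that its answer remains valid for $\mathcal M_0\cup\{S\}$ unless $S\subseteq X$:

* For a maximization call, $X$ consists of the allowed arms of $[2k]$ whose weights strictly exceed the returned value, which is $-\infty$ if there is no answer.
* For an existence call, $X$ consists of the allowed arms of $[2k]$ if there are fewer than $k$ of them, and is empty otherwise.

In both cases, $\Pr_S[S\subseteq X]\le2^{-s}$.

Run the algorithm with the oracles of $\mathcal M_0$. Let $E_S$ be the event that it returns $\{0\}$ and no call has $S\subseteq X$. Then $\mathbb E_S\Pr_w[E_S]\ge1-\delta-\kappa2^{-s}\ge0.8$.

Let $\lambda^S$ raise the means of $S$ to $1$. On $E_S$, the run is also a valid run for $\mathcal M_0\cup\{S\}$, whose unique optimum under $\lambda^S$ is $S$. Hence $\Pr_{\lambda^S}[E_S]\le\delta$. Apply (10) at time $\min\{T,t\}$, let $t\to\infty$, and average over $S$:
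$$\frac sk\,\mathbb E_w[T]\ge0.8L-\ln2\ge\frac L3.\qquad∎$$
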